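# Exponential growth and breakdown of RCLUPP with the subsampled randomized Hadamard transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** RCLUPP computes a QR decomposition of a tall-skinny $X\in\mathbb R^{m\times n}$ from the LU decomposition with partial pivoting (LUP decomposition) of an $s\times n$ sketch. Its error analysis admits a general subspace embedding, but assumes that the two LU factors are well conditioned. We show that this assumption cannot be dropped for the subsampled randomized Hadamard transform (SRHT). For fixed $\delta>0$, large $n$ and $n^{1+\delta}\le s\le m$, we construct an $X$ with orthonormal columns for which the growth factor and the condition numbers of both exact factors are $2^{\Omega(n)}$. This holds for every choice of the random signs, with probability at least $1-1/n$ over the sampled rows. Wilkinson's bound on the growth factor is therefore attained up to the constant in the exponent. For $s\ge n\log n$ we obtain $2^{\Omega(n/\sqrt{\log n})}$. The instability survives rounding. We give a matrix with 630 columns and $\kappa_2(X)<10^5$ on which RCLUPP, with an SRHT of $2^{18}$ rows and unblocked LUP decomposition, divides by zero in IEEE double precision with probability above $0.9999$.

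## 1 Introduction

We consider the QR decomposition of a tall-skinny matrix $X\in\mathbb R^{m\times n}$ of rank $n$. CholeskyQR2 [3] is cheap, but it needs $\kappa_2(X)$ to be well below $\mathbf u^{-1/2}$, where $\mathbf u$ is the unit roundoff. A triangular preconditioner extends this range. LU-CholeskyQR2 [4] obtains one from the LUP decomposition of $X$. Randomized CholeskyQR [5, 6] obtains one from the QR decomposition of a sketch $SX$.

Fan, Guan and Qiao [1] combine the two ideas in RCLUPP, shown in Algorithm 1. A variant that pivots before sketching is studied in [2].

> **Algorithm 1:** $[Q,R]=\mathrm{RCLUPP}(X)$, with a sketch matrix $S\in\mathbb R^{s\times m}$
>
> 1. Form $X_s=SX$.
> 2. Compute the LUP decomposition $PX_s=MN$.
> 3. Let $R_0$ be the triangular factor of the Householder QR decomposition of $M$.
> 4. Form $R_1=R_0N$.
> 5. Solve for $Q_1=XR_1^{-1}$.
> 6. Compute $[Q,R_2]=\mathrm{CholeskyQR2}(Q_1)$.
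> 7. Form $R=R_2R_1$.

The analysis in [1] allows an oblivious subspace embedding $S$, and names the Gaussian sketch, the CountSketch and the SRHT as examples. Its hypotheses, however, concern the computed factors $M$ and $N$, which the user does not control. One would like a hypothesis on $\kappa_2(X)$ alone. This seems plausible for a dense sketch. Partial pivoting is stable on most Gaussian matrices [12, 13], and the SRHT mixes all rows of $X$ using $m$ independent signs.

In this work, we show that such an improvement is impossible for the SRHT.

- **Exact arithmetic (Theorem 3.7).** For $s\ge n^{1+\delta}$, one matrix with orthonormal columns has growth $2^{\Omega(n)}$ for all sign patterns, with high probability over the sampled rows. The ordering of the rows and the tie-breaking rule do not matter. Slightly weaker bounds hold for all $s\ge n$ and for the square randomized Hadamard transform.
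- **Floating-point arithmetic (Theorem 3.8 and Corollary 3.9).** With unblocked LUP decomposition and a suitable $s$, RCLUPP breaks down with high probability on a matrix with $n=O(\log(1/\mathbf u))$ and $\kappa_2(X)\le\log_2(1/\mathbf u)$, once $\mathbf u$ is small. This order of $n$ is optimal. A separate explicit instance works in double precision.

These results do not contradict the theorem of [1], whose hypotheses fail on our inputs. They also do not apply to the Gaussian sketch used in the experiments of [1].

The difficulty is that one input must defeat $2^m$ sign patterns, while the symmetries of the Hadamard matrix undo only $\log_2m+1$ signs. We use small blocks of affine functions, for which these symmetries suffice. The blocks are joined recursively. Each join depends on one relative sign, which only exchanges two halves of the rows. A chain passes through many of the blocks and doubles one column in each.

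Section 2 reviews earlier results. Section 3 contains the construction and the main theorems. Section 4 compares them with the known bounds, Section 5 gives explicit instances, and Section 6 concludes.

We write $[q]=\{1,\dots,q\}$ and use $\log$ for the natural logarithm. The mean of the entries of a vector $f$ is $\mu(f)$. The growth factor is $\rho=\max|N_{ij}|/\max|(X_s)_{ij}|$. If a pivot column is zero, its elimination step is skipped and $\kappa_2(N)=\infty$. Computed quantities carry a hat.

## 2 Development of pivoting on a sketch

### 2.1 CholeskyQR2 and RCLUPP

CholeskyQR2 is stable [3] when

$$8\kappa_2(X)\sqrt{mn\mathbf u+n(n+1)\mathbf u}\le1. \tag{2.1}$$

For RCLUPP, [1, Theorem 3.1] bounds the loss of orthogonality and the residual. Besides restrictions on the dimensions and on the distortion of $S$, it assumes

$$\kappa_2(\hat M)\le\frac1{25.5\,snk_1\mathbf u},\qquad \kappa_2(\hat M)\kappa_2(\hat N)\le\frac1{21.4\,p_2}. \tag{2.2}$$

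Here $k_1=\|\hat M\|_F/\|\hat M\|_2\le\sqrt n$. The parameter $p_2$ is at least $k_1n^{3/2}\mathbf u$, with equality when $SX$ is computed exactly.

### 2.2 Growth in LUP decomposition

Wilkinson [7] showed that $\rho\le2^{n-1}$ and that the bound is attained. Exponential growth also occurs for multiple shooting matrices [9], orthogonal matrices [10], and sparse matrices [11]. Shah and Urschel [11] show that it persists when the pivot is chosen at random. These examples concern elimination on the given matrix, with no mixing of its rows.

A standard estimate shows that breakdown requires many columns. Put $\gamma_n=n\mathbf u/(1-n\mathbf u)$.

**Lemma 2.1.** *Assume no overflow or underflow, and $n\mathbf u<1$. If $\gamma_n\sqrt{sn}\,3^n\kappa_2(\hat X_s)<1$, then $\hat N$ is nonsingular.*

*Proof.* By [8, Theorem 9.3], $|\hat M\hat N-P\hat X_s|\le\gamma_n|\hat M||\hat N|$. The multipliers have modulus at most 1. Each rounded step at most triples the largest entry, so $|\hat N_{ij}|\le3^{i-1}\|\hat X_s\|_2$. Hence $\|\hat M\hat N-P\hat X_s\|_2<\sigma_n(\hat X_s)$. ∎

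### 2.3 The Gaussian sketch

Huang and Tikhomirov [12] proved polynomial growth for Gaussian matrices. Urschel [13, Theorem 1.4] proved that an $s\times s$ Gaussian matrix has growth at most $s^{1/2+o(1)}$ with high probability.

If $S$ is a Gaussian sketch and $X^\top X=I$, then $\sqrt s\,SX$ is distributed as the first $n$ columns of such a matrix. Thus $\rho\le s^{1/2+o(1)}$ with high probability, for every such $X$.

### 2.4 The SRHT

Let $H_q$ be the $2^q\times2^q$ Walsh–Hadamard matrix with entries $\pm1$, in Sylvester order. We index its rows by $x\in\{\pm1\}^q$ and its columns by $a\subseteq[q]$. Column $a$ is the function $\chi_a(x)=\prod_{i\in a}x_i$, and the first half of the columns are those with $q\notin a$. We write $e_a$ for the corresponding unit vector.

Throughout, $m$ is a power of two and $n\le s\le m$. The SRHT is

$$S=s^{-1/2}\,\Pi H_{\log_2m}D.$$

Here $D$ is diagonal with random signs $D_a$, and $\Pi$ selects $s$ rows uniformly and independently of $D$, with or without replacement. It has bounded distortion with high probability when $s$ is a large multiple of $(n+\log m)\log n$ [15].

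Peca-Medlin and Trogdon [14] study the growth factor after the square transform experimentally, on the identity and on Wilkinson's matrix. We know of no earlier superpolynomial lower bound that holds with even constant probability over $D$.

Suppose that $X$ vanishes outside its first $2^q$ rows, and truncate $X$ and $D$ accordingly. Each row of $\sqrt s\,SX$ is then a row $x$ of $H_qDX$. We say that the sketch *hits* $x$.

**Lemma 2.2.** *Fix $D$ and such an $X$.*

*(a) Any $n$ fixed nonempty subsets of $\{\pm1\}^q$ are all hit with probability at least $1-n\exp(-s2^{-q})$.*

*(b) With probability at least $1-2^{q+1}\exp(-s2^{-q}/12)$, every $w\in\operatorname{range}(X)$ satisfies $\frac12\|w\|_2^2\le\|Sw\|_2^2\le\frac32\|w\|_2^2$.*

*Proof.* Each $x$ represents a fraction $2^{-q}$ of the rows, so (a) is a union bound. If $x$ is hit $\nu_x$ times, then $\|Sw\|_2^2=s^{-1}\sum_x\nu_x(H_qDw)(x)^2$. For (b), apply the Chernoff bound to each $\nu_x$. That bound also holds without replacement [17]. ∎

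## 3 Numerical instability of RCLUPP

We first describe a factorization that partial pivoting is forced to find. Let $L$ have columns $l_1,l_2,\dots$, regarded as functions on $\{\pm1\}^q$. We call $L$ *peaked* if, for every $j$,

- $-1<l_j\le1$,
- the set $\mathcal P_j=\{x:l_j(x)=1\}$ is nonempty, and
- $l_k=0$ on $\mathcal P_j$ for all $k>j$.

**Lemma 3.1.** *Let $L$ be peaked and let $U$ be nonsingular and upper triangular. Take any list of rows of $LU$ that hits every $\mathcal P_j$. With any tie-breaking rule, LUP decomposition of this list takes its $j$th pivot from $\mathcal P_j$. Its factors are the corresponding rows of $L$, permuted, and $U$.*

*Proof.* Suppose that after $j-1$ steps the remaining matrix is $\sum_{i\ge j}l_iU(i,:)$. Its $j$th column is $U_{jj}l_j$, whose modulus is largest exactly on $\mathcal P_j$. No such row has been used, since $l_j$ vanishes on the earlier sets. The pivot row is therefore $U(j,:)$ and the multipliers are $l_j$. ∎

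### 3.1 Construction of the input

Let $d\ge0$ and $q=d+5$. For $r\ge-1$, put

$$E_{r,d}=\operatorname{span}\{e_a:\ a\subseteq[q],\ |a|\le r+1,\ |a\cap[5]|\le1\}.$$

Its dimension is

$$n_{r,d}=\sum_{i\le r+1}\binom di+5\sum_{i\le r}\binom di.$$

For $0\le r\le d$, define $g_r=e_{\{1\}\cup\{6,\dots,r+5\}}\in E_{r,d}$. In particular, $g_0=e_{\{1\}}$.

#### 3.1.1 The affine block

Write $\bar x=x_2+x_3+x_4+x_5$ and define

$$b_1=\frac{11+x_1-\bar x}{16},\qquad b_j=\frac{13+16x_j-x_1-\bar x}{32}\quad(2\le j\le5),\qquad b_6=\frac{3+x_1+\bar x}8.$$

Each $b_j$ has maximum 1, attained at one point of $\{\pm1\}^5$. For $j\le5$, this is the point whose only positive coordinate is $x_j$. There $x_1+\bar x=-3$, so every later $b_k$ vanishes.

For $i\ge6$, put $y_i=(1+x_i)/2$ and $\omega_i=\sum_{k=i}^q2^{i-k}y_k$, with $\omega_{q+1}=0$. Then $\mu(\omega_i)<1$. Define $q+1$ affine functions by

$$l_j=b_j-\tfrac1{16}\omega_6\quad(1\le j\le6),\qquad l_{i+1}=\omega_i-\omega_{i+1}=y_i-\tfrac12\omega_{i+1}\quad(6\le i\le q). \tag{3.1}$$

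Let $B_d$ be their matrix of coefficients, so that $H_qB_d=[l_1,\dots,l_{q+1}]$. Finally, put

$$\varphi=2e_{\{1\}}-\tfrac14\sum_{i=2}^5e_{\{i\}}.$$

**Lemma 3.2.**

*(a) $H_qB_d$ is peaked, and $l_j\ge2\mu(l_j)-1$ for every $j$.*

*(b) The vector $\eta=2B_d^\top\varphi$ equals $(\frac38,-\frac5{16},-\frac5{16},-\frac5{16},-\frac5{16},\frac14,0,\dots,0)^\top$, and $|\eta_j|<\mu(l_j)\le1-|\eta_j|/2$.*

*(c) The columns of $B_d$ have 1-norm one and form a basis of $E_{0,d}$. The coordinates of the vectors $e_a\in E_{0,d}$ in this basis are multiples of $2^{-6}$. One equals $23/4$, and all others have modulus at most 2.*

*Proof.* Every $l_j$ has maximum 1. For $j\le6$, it is attained where $b_j=1$ and all $y_i$ vanish. For $l_{i+1}$ with $i\ge6$, it is attained where $y_i=1$ and $y_k=0$ for $k>i$. All later functions vanish at these points.

The means of $b_1$, of $b_2,\dots,b_5$, and of $b_6$ are $\frac{11}{16}$, $\frac{13}{32}$ and $\frac38$. Passing to $l_j$ lowers them by less than $\frac1{16}$. The remaining means lie in $(0,\frac12]$. Direct evaluation of $\eta$ now gives (b).

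An affine function satisfies $l(x)+l(-x)=2\mu(l)$. This gives $l_j\ge2\mu(l_j)-1>-1$ and proves (a). An affine function with positive mean has maximum equal to the 1-norm of its coefficients.

The rest of (c) follows from the identities

$$1=b_1+\tfrac14\sum_{j=2}^5b_j-\tfrac14b_6,\qquad x_1=b_1-\tfrac74\sum_{j=2}^5b_j+\tfrac{23}4b_6,\qquad x_j=2b_j+\tfrac12b_6-1\quad(2\le j\le5),$$

$$b_j=l_j+\tfrac1{16}\sum_{k\ge7}l_k,\qquad x_i=2l_{i+1}+\sum_{k>i+1}l_k-1\quad(i\ge6).\qquad∎$$

#### 3.1.2 The recursion

For $d\ge1$, split a vector in $\mathbb R^{2^q}$ as $(w_0,w_1)$, according to whether its index omits or contains $q$. For $r\ge0$,

$$E_{r,d}=E_{r,d-1}\oplus E_{r-1,d-1}. \tag{3.2}$$

This is the splitting behind Plotkin's construction of the Reed–Muller codes [16].

Let $J$ replace the entries $(\alpha,\beta)$ at the indices $\emptyset,\{q\}$ by $(\alpha/2-\beta,\ \alpha/2+\beta)$, and fix all other entries. It preserves each $E_{r,d}$ with $r\ge0$, and it fixes every $g_r$.

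We define a matrix $W_{r,d}$ and a vector $\lambda_{r,d}$ for $r,d\ge0$. The base cases are

$$W_{0,d}=B_d,\quad\lambda_{0,d}=B_d^\top\varphi,\qquad\qquad W_{r,0}=B_0,\quad\lambda_{r,0}=0\quad(r\ge1).$$

For $r,d\ge1$, a subscript $0$ refers to the parameters $(r,d-1)$ and a subscript $1$ to $(r-1,d-1)$. We set

$$W_{r,d}=J\begin{pmatrix}W_0&0\\ g_{r-1}\lambda_0^\top&W_1\end{pmatrix},\qquad \lambda_{r,d}=\begin{pmatrix}0\\ \lambda_1\end{pmatrix}. \tag{3.3}$$

By induction, $\lambda_{r,d}=0$ for $r>d$. The lower left block in (3.3) is therefore taken to be zero when $r\ge d$. We write $W$ and $\lambda$ when the parameters are clear.

The lower left blocks form a chain that passes a growing column from one affine block to the next. The same mechanism drives Wright's examples [9].

**Lemma 3.3.**

*(a) The columns of $W$ form a basis of $E_{r,d}$.*

*(b) If $W\xi\in E_{r-1,d}$, then $\lambda^\top\xi=0$.*

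*(c) If $r\le d$ and $W\xi=g_r$, then $|\lambda^\top\xi|=2^{\binom dr}$.*

*(d) If $1\le r\le d$ and $W\xi=g_{r-1}$, then $\xi$ is supported on the first block of columns in (3.3).*

*Proof.* The base cases follow from Lemma 3.2(c), $\varphi^\top e_\emptyset=0$ and $\varphi^\top g_0=2$. Let $r,d\ge1$. Part (a) follows by induction from (3.2) and (3.3). For $\xi=(\xi_0,\xi_1)$, we have

$$J^{-1}W\xi=\big(W_0\xi_0,\ (\lambda_0^\top\xi_0)g_{r-1}+W_1\xi_1\big),\qquad\lambda^\top\xi=\lambda_1^\top\xi_1.$$

In (b), $W_0\xi_0\in E_{r-1,d-1}$, so $\lambda_0^\top\xi_0=0$. Then $W_1\xi_1\in E_{r-2,d-1}$, so $\lambda_1^\top\xi_1=0$.

In (c) with $r=d$, we have $g_r=(0,g_{r-1})$. Thus $\xi_0=0$ and $|\lambda^\top\xi|=2$. With $r<d$, we have $g_r=(g_r,0)$. Thus $W_0\xi_0=g_r$ and $W_1\xi_1=-(\lambda_0^\top\xi_0)g_{r-1}$, which gives

$$|\lambda^\top\xi|=2^{\binom{d-1}r}\,2^{\binom{d-1}{r-1}}=2^{\binom dr}.$$

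In (d), $W_0\xi_0=g_{r-1}\in E_{r-1,d-1}$. Hence $\lambda_0^\top\xi_0=0$, and then $\xi_1=0$. ∎

### 3.2 Some bounds for the construction

#### 3.2.1 Bounding the multipliers

The next lemma is the central step. It shows that no sign pattern can divert the pivots.

**Lemma 3.4.** *For every sign matrix $D$, there is a factorization $H_qDW_{r,d}=LU$ with $L$ peaked and $U$ upper triangular. The diagonal entries of $U$ are signed powers of two. With $\mu_j=\mu(l_j)$ and $\eta=2U^{-\top}\lambda$,*

$$|\eta_j|<\mu_j\le1-\tfrac12|\eta_j|,\qquad l_j\ge\begin{cases}2\mu_j-1,&r=0,\\ 2\mu_j+|\eta_j|-1,&r\ge1.\end{cases} \tag{3.4}$$

*If $r\le d$, then $\|\eta\|_1=\frac{15}8\,2^{-r}$.*

*Proof.* **Base cases.** For $w\in E_{0,d}$,

$$(H_qDw)(x)=D_\emptyset\,(H_qw)(x'),\qquad x_i'=D_\emptyset D_{\{i\}}x_i.$$

So $L$ is the matrix (3.1) with its rows relabelled, and $U=D_\emptyset I$. Lemma 3.2 gives all the claims.

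**The two halves.** Let $r,d\ge1$. Write $D=\operatorname{diag}(D_0,D_1)$, $\tau=D_\emptyset D_{\{q\}}$ and $z=\tau x_q$. Represent a function on $\{\pm1\}^q$ by the pair of its restrictions to $z=1$ and $z=-1$. For a function $f$ of $x_1,\dots,x_{q-1}$, define

$$\Lambda f=(f,\ f-\mu(f)),\qquad Zf=(0,\ f).$$

Put $f_0=H_{q-1}D_0w_0$ and $f_1=\tau H_{q-1}D_1w_1$. The definition of $J$ gives

$$H_qDJ(w_0,w_1)=(f_0-\mu(f_0))+z(f_1-\mu(f_1))+\tfrac{1+z}2\mu(f_0)+(z-1)\mu(f_1).$$

Evaluating at $z=\pm1$, we get

$$H_qDJ(w_0,w_1)=\Lambda\big(f_0+f_1-\mu(f_1)\big)-2Zf_1. \tag{3.5}$$

Apply the induction hypothesis to $W_0$ with the signs $D_0$, and to $W_1$ with the signs $\tau D_1$. By Lemma 3.3(a) and (b),

$$e_a\in E_{r-1,d-1}\quad\Longrightarrow\quad\chi_a=L_0c\ \text{ for some }c\text{ with }\eta_0^\top c=0. \tag{3.6}$$

Here $\eta_0$ and $\eta_1$ denote the vectors $\eta$ of the two subproblems.

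**The factorization.** If $r\le d$, let $h=\tau H_{q-1}D_1g_{r-1}$, and otherwise let $h=0$. Then $|h|\le1$ and $\mu(h)=0$. By (3.6), $h=L_0v$ with $\eta_0^\top v=0$.

The matrix $v\lambda_0^\top$ is strictly upper triangular. Indeed, if $\lambda_0\ne0$, then $r\le d-1$. Lemma 3.3(d) and the triangularity of $U_0$ then place $v$ in the first block of $W_0$, whereas $\lambda_0$ is supported on the second.

Define

$$L'=\Lambda L_0-(Zh)\eta_0^\top. \tag{3.7}$$

By (3.5) and $2\lambda_0^\top=\eta_0^\top U_0$, the first block of $H_qDW$ is

$$\Lambda L_0U_0+(\Lambda h-2Zh)\lambda_0^\top=L'(U_0+v\lambda_0^\top).$$

A column of the second block is $\Lambda(f-\mu(f))-2Zf$, where $f$ is a column of $L_1U_1$. The function $f-\mu(f)$ is a combination of the $\chi_a$ in (3.6). It therefore equals $L_0c$ with $\eta_0^\top c=0$, and $\Lambda L_0c=L'c$. Collecting these vectors $c$ in a matrix $Y$, we obtain

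$$L=[L',\ ZL_1],\qquad U=\begin{pmatrix}U_0+v\lambda_0^\top&Y\\0&-2U_1\end{pmatrix},\qquad\eta=\begin{pmatrix}0\\-\frac12\eta_1\end{pmatrix}. \tag{3.8}$$

This proves the claims about $U$ and $\|\eta\|_1$.

**The inequalities.** Let $l$ be a column of $L_0$ with mean $\bar\mu$, and let $\bar\eta$ be its entry of $\eta_0$. The corresponding column of $L'$ is $(l,\ l-\bar\mu-\bar\eta h)$. Its mean is $\bar\mu/2$, and its entry of $\eta$ is zero. Since $r\ge1$, (3.4) gives

$$\bar\mu-1\le l-\bar\mu-\bar\eta h\le1-\bar\mu+|\bar\eta|<1.$$

Also $l\ge\bar\mu-1$. Thus the new column satisfies (3.4). It equals 1 exactly on the old set $\mathcal P_j$ within the half $z=1$.

Now let $l,\bar\mu,\bar\eta$ belong to $L_1$. For $Zl$, both $\bar\mu$ and $|\bar\eta|$ are halved. The required lower bound is $\bar\mu+|\bar\eta|/2-1$. By (3.4), this is at most $0$ and at most $2\bar\mu-1\le l$. So (3.4) holds again.

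Finally, on $z=1$ we have $L'=L_0$ and $ZL_1=0$, while on $z=-1$ we have $ZL_1=L_1$. Hence $L$ is peaked. ∎

#### 3.2.2 Bounding the coefficients

**Lemma 3.5.** *The factors in Lemma 3.4 have the following properties.*

*(a) If $e_a\in E_{r-1,d}$, then $\chi_a=Lc$, where the $c_j$ are multiples of $2^{-6}$ and $\|c\|_\infty\le6\cdot2^r$.*

*(b) The entries of $W$, $L$ and $U$ are multiples of $2^{-d-5}$, $2^{-d-4}$ and $2^{-d-10}$, respectively. The columns of $W$ have 1-norm at most $d+1$, and $|U_{ij}|\le6(d+1)2^r$.*

*(c) Let $r\le d$, $K=\binom dr$ and $H_qDg_r=Lc$. Then $\|c\|_\infty\ge2^{K+r}$. Moreover, there are integers $0\le k_1\le k_2\le\dots\le K-1$ such that*

$$c_j\in2^{k_j-6}\mathbb Z,\qquad|c_j|\le6\cdot2^{r+k_j}.$$

*Proof.* We have $c=U\xi$ in (c), where $W\xi=g_r$. Lemma 3.3(c) gives

$$|\eta^\top c|=2|\lambda^\top\xi|=2^{K+1}. \tag{3.9}$$

Since $\|\eta\|_1\le2^{1-r}$, the lower bound in (c) follows. We prove the other claims by induction. The base cases follow from (3.1) and Lemma 3.2.

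For (a), let $\chi$ be a nonconstant Walsh function of $x_1,\dots,x_{q-1}$. Then

$$1=\Lambda1+Z1,\qquad z=\Lambda1-Z1,\qquad\chi=\Lambda\chi,\qquad z\chi=\Lambda\chi-2Z\chi.$$

By (3.6), the terms with $\Lambda$ keep their coefficients when $\Lambda L_0$ is replaced by $L'$. The terms with $Z$ come from the subproblem with parameter $r-1$, and their coefficients are at most doubled.

For (b), the entries of $\lambda$ are multiples of $2^{-5}$ of modulus at most $3/16$. Each application of (3.3) at most halves the grid of $W$. It keeps the entries in row $\emptyset$ at most 1 in modulus, and it increases each column 1-norm by at most 1.

The numbers $\mu_j$ and $\eta_j$ are multiples of $2^{-d-5}$, since each step halves them or sets them to zero. With (3.7), this gives the claim for $L$.

Each column of $Y$ is a signed combination of coefficient vectors from (a), with weights taken from a column of $W_1$. Its entries are therefore multiples of $2^{-d-10}$ of modulus at most $6d\,2^r$. The entries of $v\lambda_0^\top$ are multiples of $2^{-11}$ of modulus at most $6\cdot2^r$. Now (3.8) gives the claims for $U$.

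For (c), write $h=L_1c^{(1)}$. If $r=d$, then $H_qDg_r=\Lambda h-2Zh$. So $c=(v,-2c^{(1)})$, and we may take all $k_j=0$.

If $r<d$, write $H_{q-1}D_0g_r=L_0c^{(0)}$ and $K_0=\binom{d-1}r$. By (3.7) and (3.9),

$$H_qDg_r=\Lambda L_0c^{(0)}=L'c^{(0)}\pm2^{K_0+1}Zh. \tag{3.10}$$

Thus $c=(c^{(0)},\pm2^{K_0+1}c^{(1)})$. Keep the integers $k_j$ of the first block, and add $K_0$ to those of the second. ∎

#### 3.2.3 Bounding $\kappa_2(X)$

In exact arithmetic we will simply orthonormalize $W$. In floating-point arithmetic we need a well-conditioned matrix whose entries have few binary digits. For $1\le r<d$, define

$$X_{r,d}=J\begin{pmatrix}W_0&g_r&g_r\\ g_{r-1}\lambda_0^\top&e_\emptyset&-e_\emptyset\end{pmatrix}. \tag{3.11}$$

This is the first block of $W_{r,d}$, followed by the two columns $g_r\pm(e_{\{q\}}-e_\emptyset)$.

**Lemma 3.6.** $\kappa_2(X_{r,d})\le24\,q^{3/2}\,2^{(d+r)/2}$.

*Proof.* Define $\widetilde W$ by the recursion (3.3) with $J$ omitted. Define $G_{r,d}=J\operatorname{diag}(G_0,G_1)$, with $G=I$ in the base cases. Every $G$ fixes $e_a$ when $1\in a$, so $W=G\widetilde W$ by induction. In the notation used to define $J$,

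$$\|J(w_0,w_1)\|_2^2=\|w_0\|_2^2-\tfrac12\alpha^2+\|w_1\|_2^2+\beta^2.$$

It follows that $\|G_{r,d}\|_2\le2^{r/2}$ and $\|G_{r,d}^{-1}\|_2\le2^{d/2}$. The same bounds hold for $G'=J\operatorname{diag}(G_0,I)$.

Now unroll the recursion for $\widetilde W_0$. Let $\mathcal B$ be the block diagonal matrix of all its base blocks. Exactly $K_0=\binom{d-1}r$ of them have first parameter zero. Let $e^{(k)}$ and $\varphi_k$ be the copies of $e_{\{1\}}$ and $\varphi$ in the $k$th such block. Then $e^{(1)}=g_r$. Put $e^{(K_0+1)}=(0,g_{r-1})$. We obtain

$$X_{r,d}=G'F\operatorname{diag}(\mathcal B,I_2),$$

where, for $v$ supported on the first half of the coordinates,

$$F(v,\alpha,\beta)=v+\sum_{k=1}^{K_0}(\varphi_k^\top v)\,e^{(k+1)}+(\alpha+\beta)e^{(1)}+(\alpha-\beta)e_{\{q\}}.$$

Each base block has at most $q$ columns. By Lemma 3.2(c), $\|\mathcal B\|_2\le\sqrt q$ and $1/\sigma_{\min}(\mathcal B)\le2q+4\le3q$.

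The $\varphi_k$ have disjoint supports and norm $\sqrt{17}/2$, so $\|F\|_2<3.4$. Suppose that $w=F(v,\alpha,\beta)$ has norm one. Let $v_k$ and $w_k$ denote the coordinates at $e^{(k)}$, and let $v''$ be the rest of $v$. Then $v''$ is also a part of $w$, and

$$w_{k+1}=2v_k+v_{k+1}-\zeta_k,\qquad v_{K_0+1}=0,\qquad\|\zeta\|_2\le\tfrac12\|v''\|_2.$$

Hence $\|(v_k)\|_2\le\|(w_k)\|_2+\frac12\|v''\|_2\le\sqrt5/2$. Also $|\alpha+\beta|\le1+\sqrt5/2$ and $|\alpha-\beta|\le1$. These give $\|(v,\alpha,\beta)\|_2^2\le5$, so $\kappa_2(F)<8$. Multiplying the three condition numbers proves the lemma. ∎

### 3.3 Growth in exact arithmetic

**Theorem 3.7 (Growth with the SRHT).** *There is an absolute constant $C>0$, and for each $\delta>0$ a constant $C_\delta>0$, with the following property. Let $n$ be sufficiently large, depending on $\delta$ in case (i). Let $n\le s\le m$, with $m$ a power of two. Then there is an $X\in\mathbb R^{m\times n}$ with $X^\top X=I$ such that, for every $D$, with probability at least $1-1/n$ over $\Pi$, the exact LUP decomposition of $SX$ satisfies*

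$$\min\{\rho,\ \kappa_2(M),\ \kappa_2(N)\}\ge2^{\Gamma}$$

*for every tie-breaking rule. We may take*

1. *(i) $\Gamma=C_\delta\,n$ if $s\ge n^{1+\delta}$;*
2. *(ii) $\Gamma=C\min\{n,\ s/\log n\}/\sqrt{\log n}$ for any $s$;*
3. *(iii) $\Gamma=Cn/\sqrt{\log n}$ if $\Pi$ is a permutation matrix. In this case the bound holds for every $\Pi$.*

*Proof.* Suppose that $1\le r\le d$, $n_{r,d}\le n$ and $2^q\le m$. Write $W_{r,d}=X'T$, where $X'$ has orthonormal columns and $T$ is upper triangular. Pad $X'$ with zero rows, and complete it to $X$ by unit vectors outside $E_{r,d}$.

Fix $D$, and suppose that the sketch hits every $\mathcal P_j$. By Lemmas 3.1 and 3.4, the first $n_{r,d}$ columns of $M$ are the sampled rows of $L$. The leading block of $N$ is $s^{-1/2}UT^{-1}$.

Write $H_qDg_r=Lc$ and $H_qDg_0=Lc'$, and pad $c$ and $c'$ with zeros. With $K=\binom dr$, Lemma 3.5 gives

$$\|c\|_\infty\ge2^{K+r},\qquad\|c'\|_2\le6\cdot2^r\sqrt n.$$

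Both $Mc$ and $Mc'$ have entries $\pm1$. Moreover, $g_r=X\zeta$ and $g_0=X\zeta'$ for unit vectors $\zeta,\zeta'$, with $N\zeta=s^{-1/2}c$ and $N\zeta'=s^{-1/2}c'$. Thus both condition numbers are at least $\|c\|_2/\|c'\|_2$.

Each column of $X$ has at most $n$ nonzero entries, so $\max|(SX)_{ij}|\le\sqrt{n/s}$. Also $\max|N_{ij}|\ge\|c\|_\infty/\sqrt{sn}$. Consequently,

$$\min\{\kappa_2(M),\kappa_2(N)\}\ge\frac{2^K}{6\sqrt n},\qquad\rho\ge\frac{2^{K+r}}n. \tag{3.12}$$

By Lemma 2.2(a), this holds with probability at least $1-1/n$ whenever $2^q\le s/(2\log n)$. It remains to choose $r$ and $d$.

For (ii), take the largest $q$ with $2^q\le\min\{n,s/(2\log n)\}$, and let $r=\lfloor d/2\rfloor$. Then $K=\Theta(2^q/\sqrt q)$. For (iii), take the largest $q$ with $2^q\le n$ and the same rule for $r$. Every point is then hit.

For (i), let $\mathrm{Ent}$ be the binary entropy function. Fix $\theta<1/2$ with $(1+\delta)\mathrm{Ent}(\theta)>1$, and put $r=\lfloor\theta d\rfloor$. The binomial coefficients decay geometrically below $r$, so $n_{r,d}=\Theta_\theta(K)$. Increasing $d$ by one changes $K$ by a bounded factor. The largest $d$ with $n_{r,d}\le n$ therefore has $K=\Theta_\theta(n)$. For large $n$, it also satisfies

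$$2^q=n^{1/\mathrm{Ent}(\theta)+o(1)}\le\frac{s}{2\log n}.$$

In all three cases, the polynomial factors in (3.12) are absorbed by the constants. ∎

### 3.4 Rounding error analysis of RCLUPP

Rounding can change the pivots and destroy growth, so Theorem 3.7 does not by itself imply a failure. We now follow the computed elimination exactly, under three assumptions.

- The arithmetic is binary, with $t$ significand bits, $\mathbf u=2^{-t}$, and rounding to nearest with ties to even. There is no overflow or underflow.
- The size $s$ is a power of four. The sketch is formed by additions and subtractions, directly or by the fast transform, and one scaling by $s^{-1/2}$.
- LUP decomposition is *unblocked*. Each step replaces a remaining entry $a$ by $fl(a-fl(lb))$ or $fl(a-lb)$, where $l$ is the multiplier and $b$ is the entry in the pivot row.

**Theorem 3.8 (Breakdown of RCLUPP).** *Let $1\le r<d$, $q=d+5$ and $n=n_{r,d-1}+2$. Suppose that $2^q\le m$ and*

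$$\binom{d-1}r>t,\qquad6(d+1)\,n\,2^{r+2d+14}\le2^t. \tag{3.13}$$

*Let $X\in\mathbb R^{m\times n}$ be $X_{r,d}$ padded with zero rows. Then $X$ and $SX$ are represented and computed exactly. For every $D$, with probability at least $1-n\exp(-s2^{-q})$ over $\Pi$, LUP decomposition returns $\hat N_{nn}=0$ for every tie-breaking rule. Step 5 of RCLUPP then divides by zero.*

*Proof.* We ignore the exact scaling by $s^{-1/2}$. We use repeatedly that, when $\theta$ is a power of two, a multiple of $\theta$ of modulus at most $2^t\theta$ is a floating-point number.

**The sketch.** Every intermediate value is a signed sum of entries from one column of $X$. By Lemma 3.5(b) and (3.11), it is a multiple of $2^{-d-5}$ of modulus at most $d+1$. Hence it is exact.

Let $L$ and $U$ be the factors of $H_qDW_{r,d}$. Assume that the sketch hits $\mathcal P_1,\dots,\mathcal P_{n-2}$, which has the stated probability by Lemma 2.2(a).

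**The first $n-2$ columns.** In exact elimination, the entries and products in column $k$ are $\sum_{i>j}l_i(x)U_{ik}$ and $l_j(x)U_{jk}$. By Lemma 3.5(b), they are multiples of $2^{-2d-14}$ of modulus at most $6(d+1)n2^r$. They are floating-point numbers by (3.13). The multipliers are also floating-point numbers, and the pivots are signed powers of two.

These columns therefore incur no rounding error. By Lemma 3.1, the multipliers are $l_1,\dots,l_{n-2}$, and all these pivot rows lie in the half $z=1$.

**The last two columns.** By (3.5), they are initially $H_qDg_r\pm2Z1$, in some order. Write $H_qDg_r=Lc$ and put

$$a_j=H_qDg_r-\sum_{i\le j}c_il_i=\sum_{i>j}c_il_i,\qquad\theta_j=2^{k_j-d-10},$$

with $k_j$ from Lemma 3.5(c). Let $1\le j\le n-2$. The second expression for $a_j$ shows that its entries are multiples of $\theta_j$. The first expression and (3.13) show that

$$\|a_j\|_\infty\le6n\,2^{r+k_j}\le2^{t-2}\theta_j. \tag{3.14}$$

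Both statements also hold for $c_jl_j$.

We claim that, after $j$ steps, each of the two computed columns equals $a_j+\Delta_j$ on the remaining rows. Here $\Delta_j$ vanishes on $z=1$ and has entries in $\{0,\pm2\}$.

This is true for $j=0$. If it is true for $j-1$, then the entry in the pivot row is exactly $c_j$, and the product $c_jl_j(x)$ is exact. The new entry is

$$fl\big(a_j(x)+\Delta_{j-1}(x)\big).$$

If $\Delta_{j-1}(x)=0$, this equals $a_j(x)$. Otherwise, write $a=a_j(x)$ and $\Delta=\pm2$. We show that $fl(a+\Delta)\in\{a,\ a+\Delta\}$.

- If $\theta_j\le2$, then $a+\Delta$ is a multiple of $\theta_j$. Since $\theta_j\ge2^{3-t}$, (3.14) bounds its modulus by $2^{t-1}\theta_j$. The sum is exact.
- If $\theta_j\ge4$ and $|a+\Delta|\le2^{t+1}$, then the sum is an even integer and is exact.
- If $\theta_j\ge4$ and $|a+\Delta|>2^{t+1}$, then the two floating-point neighbours of $a+\Delta$ are multiples of 4. Thus $a$ is a nearest one. It wins any tie, because (3.14) makes its significand even.

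This proves the claim.

**The zero pivot.** By (3.10), $a_{n-2}=\pm2^{K_0+1}Zh$, where $K_0=\binom{d-1}r>t$ and $h$ has entries $\pm1$. None of the numbers $\pm2^{K_0+1}\pm2$ is a floating-point number. Hence $\Delta_{n-2}=0$ in both columns.

The two columns now agree on all remaining rows, and their entries are $0$ or $\pm2^{K_0+1}$. Step $n-1$ has multipliers in $\{0,\pm1\}$ and leaves the last column exactly zero. Thus $\hat N_{nn}=0$. Since $\hat R_0$ is upper triangular, the last diagonal entry of $\hat R_1$ is also zero. ∎

**Corollary 3.9.** *For every sufficiently large $t$, there is an input with $n=O(t)$ columns and $\kappa_2(X)\le t$ with the following property. Under the three assumptions above, whenever $t^{1.1}\le s\le m$, RCLUPP breaks down for every $D$ with probability at least $1-1/t$ over $\Pi$.*

*Proof.* Put $r=\lfloor d/3\rfloor$, and take the least $d$ with $\binom{d-1}r>t$. As in the proof of Theorem 3.7, $n=\Theta(t)$. Since $\mathrm{Ent}(1/3)>0.918$, we have $2^q\le t^{1.09}$ for large $t$.

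The left side of the second inequality in (3.13) is then polynomial in $t$, so the inequality holds. Lemma 3.6 gives $\kappa_2(X)\le t^{0.73+o(1)}\le t$. The exceptional probability is at most $n\exp(-t^{0.01})\le1/t$. ∎

## 4 Comparison of the theoretical results

### 4.1 Comparison of growth

Table 1 lists the growth factor that occurs with high probability, for the worst input with orthonormal columns.

**Table 1.** Growth of LUP decomposition in exact arithmetic.

| Sketch | Size | Growth factor | Source |
|---|---|---|---|
| None | – | $2^{\Theta(n)}$ | [7, 10] |
| Gaussian | $s\ge n$ | at most $s^{1/2+o(1)}$ | [13] |
| SRHT | $s\ge n$ | $2^{\Omega(n/\log^{3/2}n)}$ | Theorem 3.7(ii) |
| SRHT | $s\ge n\log n$ | $2^{\Omega(n/\sqrt{\log n})}$ | Theorem 3.7(ii) |
| SRHT | $s\ge n^{1+\delta}$ | $2^{\Theta(n)}$ | Theorem 3.7(i) and [7] |

The Gaussian sketch and the SRHT are both subspace embeddings, but they behave very differently under partial pivoting. Oversampling does not help the SRHT. A larger sample only makes it more likely that the forced pivot rows are present.

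### 4.2 Comparison of applicability

In [1, Table 1], the second condition in (2.2) is converted into a range for $\kappa_2(X)$ of order $1/p_2$. Corollary 3.9 shows that, for the SRHT, this range is not a sufficient condition. The sketch is exact on our inputs, so the range extends at least to order $1/(n^2\mathbf u)$. Yet breakdown occurs with $\kappa_2(X)\le\log_2(1/\mathbf u)$.

The breakdown is caused by the LU step. Suppose that $m$ is polynomial in $t$ in Corollary 3.9. By Lemma 2.2(b), the sketch is a $\frac12$-embedding with high probability. The input also satisfies (2.1) for large $t$, so CholeskyQR2 succeeds on it with no preconditioning.

The number of columns has the optimal order. If $s$ and $\kappa_2(\hat X_s)$ are polynomial in $t$, then Lemma 2.1 excludes a zero pivot for $n\le0.6\,t$ and large $t$. In this regime, the smallest width at which LUP decomposition of the sketch can break down is $\Theta(\log(1/\mathbf u))$.

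## 5 Explicit examples

The following numbers are consequences of the theorems. They are not results of computer experiments.

### 5.1 Breakdown in double precision

Take $t=53$, $r=3$ and $d=9$. Then $q=14$ and $n=163+5\cdot93+2=630$. Condition (3.13) holds because

$$\binom83=56>53,\qquad60\cdot630\cdot2^{35}<2^{51}.$$

Lemma 3.6 gives $\kappa_2(X)\le24\cdot14^{3/2}\cdot64<10^5$. For comparison, $1/(21.4p_2)$ exceeds $10^9$ here.

Let $s$ be a power of four with $2^{18}\le s\le m\le2^{64}$. All nonzero values in the sketch and in the elimination then lie between $2^{-64}$ and $2^{100}$ in modulus, so there is no overflow or underflow. For every $D$, unblocked LUP decomposition returns a zero pivot with probability at least

$$1-630\,e^{-16}>0.9999.$$

If $s\ge2^{22}$, the sketch is also a $\frac12$-embedding with probability above $0.9999$.

### 5.2 A square matrix

Take $r=4$ and $d=8$, so that $K=70$. By (3.12), there is an orthogonal matrix $X$ of order $8192$ for which $H_{13}DX$ has growth factor at least $2^{61}$ in exact arithmetic. This holds for all $2^{8192}$ sign matrices and for every ordering of the rows.

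## 6 Conclusions and discussions

The hypothesis on the LU factors in the analysis of RCLUPP cannot be replaced by a useful hypothesis on $\kappa_2(X)$ for general subspace embeddings. With the SRHT and $s\ge n^{1+\delta}$, the worst-case growth is $2^{\Theta(n)}$, as it is without a sketch. With unblocked elimination, the growth causes a breakdown in double precision on a moderately conditioned input. In exact arithmetic, $R_0N$ is already a triangular QR factor of $SX$. The difficulty is therefore avoided by applying Householder QR directly to the sketch, as in [5, 6].

Three questions remain. We do not know whether the factor $\sqrt{\log n}$ can be removed when $s$ is of order $n\log n$. Our floating-point theorem does not cover blocked codes that accumulate several updates before subtracting them. Finally, the construction relies on the fixed indexing of the Walsh functions, so it does not address an additional random permutation of the rows of $X$.
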